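\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\spec}{spec}
\newcommand{\ess}{\operatorname{spec}_{\mathrm{ess}}}
\newcommand{\E}{\mathsf E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title[Overlapping Window Decompositions]{Overlapping Window Decompositions for Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent observations, the covariance operator of overlapping windows of size $k$ has spectrum $0,1,\dots,k$, and its spectral projections are given by an explicit formula. We extend this decomposition to stationary sequences with summable maximal partial correlations, assuming neither the Markov property nor reversibility. The spectrum lies in explicit bands around the integers. The formula from the independent case gives the band projections, with an error that depends only on the band and on the tail of the partial correlations. For Markov chains of any order the description is exact.

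We also prove a converse. For continuous observations with positive joint densities, the incremental component has eigenvalue one at all window sizes larger than $m\ge1$ if and only if the sequence is a Markov chain of order $m$. For Gaussian sequences, among others, we identify the whole essential spectrum with the spectrum of a sum of $k$ conditional expectations.
\end{abstract}

\maketitle

\section{Introduction}

Serial tests \cite{Good}, approximate entropy \cite{Pincus} and local tests for trend are all built from sums
\[
\sum_{i=1}^{n} f(X_i,\dots,X_{i+k-1})
\]
over overlapping windows. The asymptotic variance of such a sum is a quadratic form in $f$, represented by a covariance operator $B_k$. Diagonalizing $B_k$ normalizes all these statistics at once, and it shows which part of $f$ could not have been obtained from a shorter window.

For independent observations, the spectrum of $B_k$ was found to be $0,1,\dots,k$ by Alhakim \cite{A04} and by Alhakim, Kawczak and Molchanov \cite{AKM}. Alhakim \cite[Theorem 3.1]{A1} then constructed the spectral components of an arbitrary $f$ from its marginal integrals. The component with eigenvalue one is the \emph{incremental} part of $f$, the part orthogonal to all functions of shorter windows. That paper closes by asking how much of this structure remains under dependence. Its sequel \cite{A2}, the work closest to ours, treats first-order Markov chains. It shows that the incremental spaces still produce the eigenvalues $1,\dots,k-1$. It obtains a complete decomposition when the chain is reversible and its transition operator $K$ has $I-K^2$ invertible on centered functions.

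Here we answer the question for stationary sequences that need not be Markov of any order. The relevant quantity is the maximal correlation $\rho_j$ between $X_1$ and $X_{j+1}$ given the observations between them. Put $\theta_j=\prod_{i\ge j}(1+\rho_i)/(1-\rho_i)$. If $\theta_1<\infty$, our main result, Theorem~\ref{T:main}, gives
\[
\spec B_k\subset\{0\}\cup\bigcup_{\ell=1}^k
\Bigl[\ \sum_{j=k-\ell+1}^k\theta_j^{-1},\ \sum_{j=k-\ell+1}^k\theta_j\ \Bigr].
\]
It also shows that the formula of \cite{A1} computes the $\ell$th spectral component with error at most $c_\ell(\theta_{k-\ell}-1)\|f\|$. For fixed $\ell$ this error vanishes as the window grows, however strong the dependence at short lags. Independence is the case $\theta_1=1$. For Markov chains of any order, reversible or not, the same theorem gives an exact decomposition as soon as variances grow at most linearly, a condition without which $B_k$ does not exist.

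The error cannot be removed. Under positivity and convergence assumptions, the exact structure holds only for Markov chains (Theorem~\ref{T:converse}). For continuous observations we determine what replaces the integers in the essential spectrum (Theorem~\ref{T:ess}).

The variance inequality on which the main theorem rests extends one of Peligrad \cite{Pel} for Markov chains. Our proof of it is modeled on the Szeg\H{o}--Levinson recursion of linear prediction \cite{Simon}, and summability of $\rho_j$ is a nonlinear form of Baxter's condition \cite{Baxter}. Conditional maximal correlation is a known measure of dependence; see, for example, \cite{Huang}.

Section 2 sets up the framework and proves the variance inequality. The decomposition is established in Section 3 and its converse in Section 4. Section 5 contains applications and examples, and Section 6 lists what remains open.

\section{The Stationary Framework and Asymptotic Variance Structure}

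\subsection{Window statistics and partial correlations}

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary, with values in a standard Borel space $\mathcal X$. Write $L^2$ for the square-integrable functions of the sequence, and $T$ for the unitary shift that replaces each $X_t$ by $X_{t+1}$. For $D\subset\mathbb Z$, let $\E_D$ be conditional expectation given $\{X_t:t\in D\}$, so that $\E_\emptyset$ is the mean.

Let $\cH_k\subset L^2$ consist of the centered functions of $X_1,\dots,X_k$, with $\cH_0=\{0\}$. Put $S_f(n)=n^{-1/2}\sum_{t=0}^{n-1}T^tf$. The covariance operator is the bounded self-adjoint operator on $\cH_k$, when there is one, such that
\begin{equation}\label{E:var}
\langle B_kf,f\rangle=\sigma^2(f):=\lim_{n\to\infty}\|S_f(n)\|^2 .
\end{equation}
It agrees with the covariance series used in \cite{A1,A2} whenever that series converges.

\begin{definition}
The forward and backward innovation spaces are
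\[
\cF_j=\{f\in\cH_j:\E_{[1,j-1]}f=0\},\qquad
\cG_j=\{f\in\cH_j:\E_{[2,j]}f=0\}.
\]
The incremental space is $\cI_j=\cF_j\cap\cG_j$, and $\Pi_j$ is the orthogonal projection onto it. For $j\ge1$, set
\[
\rho_j=\sup\{\langle a,Tb\rangle: a\in\cG_j,\ b\in\cF_j,\ \|a\|,\|b\|\le1\},
\qquad
\theta_j=\prod_{i\ge j}\frac{1+\rho_i}{1-\rho_i},
\]
and let $\theta_0=\theta_1$. We call $\rho_j$ the maximal partial correlation at lag $j$.
\end{definition}

We have $\rho_j=0$ exactly when $X_1$ and $X_{j+1}$ are conditionally independent given $X_2,\dots,X_j$. Hence the sequence is Markov of order $m$ (meaning at most $m$) exactly when $\theta_{m+1}=1$. Note also that $\sum_{i\ge j}\rho_i\le\theta_j-1$. Our hypothesis, for an integer $m\ge0$, is
\begin{equation}\tag{H$_m$}
\theta_{m+1}<\infty,\qquad\text{and}\qquad
\sup_n\|S_f(n)\|<\infty\ \text{ for all } f\in\cH_m .
\end{equation}
Thus (H$_0$) says only that every $\rho_j<1$ and $\sum\rho_j<\infty$.

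If $b\in\cF_j$, then $\E_{[1,j]}Tb$ lies in $\cG_j$ and has norm at most $\rho_j\|b\|$. Starting from $u_j=u\in\cF_j$, define $w_s=\E_{[1,s]}Tu_s$ and $u_{s+1}=Tu_s-w_s$ for $s\ge j$. Then $u_i\in\cF_i$, $\|u_i\|\le\|u\|$, and
\begin{equation}\label{E:rec}
T^{i-j}u=u_i+\sum_{s=j}^{i-1}T^{i-1-s}w_s,
\qquad w_s\in\cG_s,\quad \|w_s\|\le\rho_s\|u\|.
\end{equation}

\subsection{A variance inequality}

For a Markov chain and $j=1$, the next lemma is contained in \cite[Proposition 13]{Pel}.

\begin{lemma}\label{L:var}
If $\theta_j<\infty$ and $f\in\cF_j\cup\cG_j$, then for every $n$,
\[
\theta_j^{-1}\|f\|^2\le\|S_f(n)\|^2\le\theta_j\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Let $N=n+j-1$ and $S=\sum_{t=0}^{n-1}T^tf$. For $j\le i\le N$, let $\mu_i$ be the law on $\mathcal X^N$ of the stationary Markov chain of order $i-1$ whose blocks of length $i$ are distributed as $(X_1,\dots,X_i)$. Write $\|\cdot\|_i$ for the norm of $L^2(\mu_i)$. Under $\mu_i$, successive translates of elements of $\cF_i$ are martingale differences, and those of elements of $\cG_i$ are reversed martingale differences. In particular $\|S\|_j^2=n\|f\|^2$. Since $\mu_N$ is the true law, it is enough to show that
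\begin{equation}\label{E:step}
\frac{1-\rho_i}{1+\rho_i}\,\|S\|_i^2\le\|S\|_{i+1}^2
\le\frac{1+\rho_i}{1-\rho_i}\,\|S\|_i^2,\qquad j\le i<N .
\end{equation}

Write $S=\sum_{t=0}^{N-i}T^tg_t$ with $g_t\in\cH_i$. For $t=N-i,\dots,1$ in turn, let $b_t$ be the projection of $g_t$ onto $\cF_i$, and let $a_t=\E_{[1,i]}Tb_t\in\cG_i$. Then
\[
T^tg_t=T^{t-1}(Tb_t-a_t)+T^{t-1}\bigl[a_t+T(g_t-b_t)\bigr].
\]
The function in square brackets lies in $\cH_i$, because $g_t-b_t\in\cH_{i-1}$. We add it to $g_{t-1}$ and continue. At the end, for some $h\in\cH_i$,
\[
S=h+\sum_{t\ge1}T^{t-1}(Tb_t-a_t)
=\Bigl(h+\sum_{t\ge1}T^tb_t\Bigr)-\sum_{t\ge1}T^{t-1}a_t .
\]
Only identities between functions of $i$ consecutive coordinates were used, so this holds almost surely under both $\mu_i$ and $\mu_{i+1}$.

Put $x^2=\|h\|^2+\sum\|b_t\|^2$ and $y^2=\sum\|a_t\|^2$, so that $0\le y\le\rho_ix$. Under $\mu_i$, the two terms on the right have norms $x$ and $y$. Hence $x-y\le\|S\|_i\le x+y$. Next, $Tb_t-a_t$ lies in $\cF_{i+1}$ and has squared norm $\|b_t\|^2-\|a_t\|^2$. The middle expression is therefore an orthogonal sum under $\mu_{i+1}$, and $\|S\|_{i+1}^2=(x-y)(x+y)$. This gives \eqref{E:step}.
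\end{proof}

\subsection{The covariance operator and its kernel}

No separate mixing assumption is needed for $B_k$ to exist.

\begin{proposition}\label{P:exist}
Assume {\rm(H$_m$)}. Then $B_k$ exists for every $k$. For $k>m$, the space $\cF_k+(T-I)\cH_{k-1}$ is dense in $\cH_k$, and
\[
\ker B_k=\overline{(T-I)\cH_{k-1}}.
\]
In particular, $\cI_k\perp\ker B_k$. If the sequence is ergodic, then $S_f(n)\Rightarrow N(0,\sigma^2(f))$ for every $f\in\bigcup_k\cH_k$.
\end{proposition}

\begin{proof}
By the uniform boundedness principle, $\sup_n\|S_f(n)\|\le c\|f\|$ on $\cH_m$. By Lemma~\ref{L:var}, such a bound also holds on each space
\[
\cH_k=\cH_m\oplus\cF_{m+1}\oplus\dots\oplus\cF_k .
\]
Suppose that $h\in\cH_k$ is orthogonal to $\cF_k$ and to $(T-I)\cH_{k-1}$. Then $h\in\cH_{k-1}$ and $\langle h,Th-h\rangle=0$, so $Th=h$. Thus $\|S_h(n)\|=\sqrt n\|h\|$, which forces $h=0$. This proves the density.

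Fix $f\in\bigcup_k\cH_k$. Sums of a coboundary $Th-h$ telescope. For each large $j$, the density therefore provides $u\in\cF_j$ with $\limsup_n\|S_{f-u}(n)\|\le1/j$. Lemma~\ref{L:var} gives
\[
\limsup_n\|S_f(n)\|\le\theta_j\bigl(\liminf_n\|S_f(n)\|+1/j\bigr)+1/j .
\]
Since $\theta_j\to1$, the limit \eqref{E:var} exists. It is a bounded quadratic form on each $\cH_k$.

Coboundaries lie in $\ker B_k$. Conversely, if $f\in\ker B_k$ is the limit of $v_n+(T-I)h_n$ with $v_n\in\cF_k$ and $h_n\in\cH_{k-1}$, then $\sigma(v_n)\to0$. Hence $v_n\to0$ by Lemma~\ref{L:var}.

For the last assertion we use Gordin's method \cite{Gordin}. With $u$ as above and the notation of \eqref{E:rec}, let
\[
e=u-\sum_{s\ge j}T^{j-1-s}w_s=\lim_{i\to\infty}T^{j-i}u_i .
\]
This is a function of $\{X_t:t\le j\}$ with $\E_{(-\infty,j-1]}e=0$. The central limit theorem for stationary ergodic square-integrable martingale differences \cite{Bill} gives $S_e(n)\Rightarrow N(0,\|e\|^2)$. By Lemma~\ref{L:var},
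\[
\sup_n\|S_{u-e}(n)\|\le\theta_j^{1/2}\|u\|\sum_{s\ge j}\rho_s
\le\theta_j\bigl(\sigma(f)+1/j\bigr)(\theta_j-1).
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\section{Spectral Decomposition under Dependence}

\subsection{The decomposition theorem}

Let
\[
\Delta_j=\E_{[1,j]}-\E_{[1,j-1]}-\E_{[2,j]}+\E_{[2,j-1]},
\qquad \Sigma_\ell=I+T+\dots+T^{\ell-1}.
\]
For $f\in\cH_k$ and $1\le\ell\le k$, define
\begin{equation}\label{E:comp}
f_\ell=\frac1\ell\,\Sigma_\ell\,\Delta_{k-\ell+1}\,\Sigma_\ell^*f .
\end{equation}
That is, we form the four-term difference of conditional expectations on each of the $\ell$ subwindows of length $k-\ell+1$, average the results, and sum the $\ell$ translates of the average. Under independence, this is the spectral component constructed in \cite[Theorems 2.3 and 3.1]{A1}.

Let $Q_\ell$ be the spectral projection of $B_k$ for the interval $(\ell-\frac12,\ell+\frac12)$, and let $B_k^+$ be the restriction of $B_k$ to $(\ker B_k)^\perp$.

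\begin{theorem}\label{T:main}
Assume {\rm(H$_m$)}. Let $k>m$ and $d=k-m$, and put
\[
\Lambda_\ell=\Bigl[\ \sum_{j=k-\ell+1}^k\theta_j^{-1},\ \sum_{j=k-\ell+1}^k\theta_j\ \Bigr],
\qquad 1\le\ell\le d .
\]
\begin{enumerate}
\item[(a)] With the last set omitted when $m=0$,
\[
\spec B_k\subset\{0\}\cup\Lambda_1\cup\dots\cup\Lambda_d\cup(\Lambda_d+\spec B_m).
\]
\item[(b)] Let $1\le\ell<d$, or let $\ell=k$ and $m=0$. There is a constant $c_\ell$, depending on $\ell$ alone, such that
\[
\|Q_\ell f-f_\ell\|\le c_\ell\,(\theta_{k-\ell}-1)\,\|f\|,\qquad f\in\cH_k .
\]
\item[(c)] If the sequence is Markov of order $m$, then
\[
\ker(B_k-\ell I)=\Sigma_\ell\,\cI_{k-\ell+1},\qquad 1\le\ell\le d .
\]
On the orthogonal complement of these eigenspaces and of $\ker B_k$, the operator $B_k$ is unitarily equivalent to $B_m^++dI$.
\end{enumerate}
\end{theorem}

\subsection{Comparing successive window sizes}

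The operators $B_k$ act on different spaces, so we first move them to a common one. Let $\cK$ be the Hilbert space obtained from $\bigcup_k\cH_k$ with the seminorm $\sigma$, by factoring out null vectors and completing. The canonical map $J$ into $\cK$ satisfies $JTf=Jf$. Let $J_k$ be its restriction to $\cH_k$, let $\cK_k$ be the closure of $J\cH_k$, and let $P_k$ be the projection onto $\cK_k$. Then $B_k=J_k^*J_k$. Define
\[
A_k=J_kJ_k^* .
\]
By polar decomposition, $B_k^+$ is unitarily equivalent to the restriction of $A_k$ to $\cK_k$. The next lemma says that one more observation in the window adds approximately a projection to $A_k$. This is where the integers come from.

\begin{lemma}\label{L:add}
Assume {\rm(H$_m$)} and let $j>m$. Then $J$ maps $\cF_j$ bijectively onto $\cK_j$, and
\[
\theta_j^{-1}P_j\le A_j-A_{j-1}\le\theta_jP_j .
\]
\end{lemma}

\begin{proof}
Let $W$ be the restriction of $J$ to $\cF_j$. Since $\cH_j=\cH_{j-1}\oplus\cF_j$, we have $A_j-A_{j-1}=WW^*$. Lemma~\ref{L:var} gives $\theta_j^{-1}I\le W^*W\le\theta_jI$, so $W$ is injective with closed range. The range is dense in $\cK_j$ by Proposition~\ref{P:exist}. Hence $WW^*$ vanishes on $\cK_j^\perp$, and on $\cK_j$ it is unitarily equivalent to $W^*W$.
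\end{proof}

Put $\cN_j=\cK_j\ominus\cK_{j-1}$. We now identify the window functions that correspond to this space.

\begin{lemma}\label{L:vec}
Assume {\rm(H$_m$)}. Let $m<j\le k$ and $\ell=k-j+1$, and suppose that $\delta=\theta_j-1\le1$. Then $J_j^*\cN_j=\cI_j$, and every unit vector $y\in\cN_j$ satisfies
\[
\bigl|\,\|J_j^*y\|^2-1\bigr|\le\delta,\qquad
\|J_k^*y-\Sigma_\ell J_j^*y\|\le c\,\ell\delta,
\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Since $A_j\ge\theta_j^{-1}P_j$, the map $J_j^*$ is a bijection from $\cK_j$ onto $(\ker B_j)^\perp$. By Proposition~\ref{P:exist}, $\cI_j$ consists of the elements of $(\ker B_j)^\perp$ that are orthogonal to $\cH_{j-1}$. Also, $J_j^*y\perp\cH_{j-1}$ if and only if $y\perp\cK_{j-1}$. Hence $J_j^*\cN_j=\cI_j$.

Let $y\in\cN_j$ be a unit vector and $u=J_j^*y$. As $A_{j-1}y=0$, Lemma~\ref{L:add} gives $\|Ju-y\|=\|A_jy-y\|\le\delta$. This implies the first inequality. Apply \eqref{E:rec} to $u$, and Lemma~\ref{L:var} to each $w_s$. For $j\le i\le k$ we obtain, with absolute constants,
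\[
\|T^{i-j}u-u_i\|=O(\delta),\qquad \|Ju-Ju_i\|=O(\delta).
\]
For a unit vector $g\in\cF_i$, it follows that
\[
\langle J_k^*y,g\rangle=\langle y,Jg\rangle
=\langle Ju_i,Jg\rangle+O(\delta)=\langle u_i,g\rangle+O(\delta),
\]
where the last step is Lemma~\ref{L:var} on $\cF_i$. So the projection of $J_k^*y$ onto $\cF_i$ is within $O(\delta)$ of $T^{i-j}u$. Since $J_k^*y\perp\cH_{j-1}$, it is the sum of these $\ell$ projections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
(a) If $A$ is self-adjoint and $aI\le D\le bI$, then $\spec(A+D)\subset\spec A+[a,b]$, because $D$ is within $(b-a)/2$ of $\frac{a+b}2I$. Applying this on $\cK_j$ with Lemma~\ref{L:add} gives
\[
\spec B_j\subset\{0\}\cup\Bigl(\bigl(\{0\}\cup\spec B_{j-1}\bigr)+[\theta_j^{-1},\theta_j]\Bigr),\qquad j>m .
\]
Iterating from $j=k$ down to $j=m+1$ proves (a).

\smallskip
(b) Let $j=k-\ell+1$ and $\varepsilon=\theta_{j-1}-1$. Since $\|f_\ell\|\le4\ell\|f\|$, we may assume that $\ell\varepsilon\le1/8$. We write $\approx$ between operators whose difference has norm at most $\varepsilon$ times a constant depending only on $\ell$. Operators on $\cH_i$ are extended to $L^2$ by zero on $\cH_i^\perp$.

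By Lemma~\ref{L:add}, $A_k$ is within $\ell\varepsilon$ of
\[
\widetilde A=A_{j-1}+P_j+\dots+P_k .
\]
This operator equals $0$ on $\cK_k^\perp$, and $k-i+1$ on $\cN_i$ for $j\le i\le k$. On $\cK_{j-1}$ it is at least $\ell+\theta_{j-1}^{-1}$, since either $j-1>m$ or $\cK_{j-1}=\{0\}$. The circle $|z-\ell|=1/2$ thus stays at distance at least $1/4$ from the spectra of $\widetilde A$ and $A_k$. Moreover, the spectrum of $A_k$ inside it lies within $\ell\varepsilon$ of $\ell$.

Let $N$ and $N'$ be the spectral projections of $\widetilde A$ and $A_k$ for the interior of this circle. Then $N$ is the projection onto $\cN_j$, and integrating the resolvent identity gives $N'\approx N$. The norm of $J_k$ may grow with $k$, so we also use
\[
A_kN'\approx\ell N'\approx\ell N=\widetilde AN\approx A_kN .
\]
Since $\|J_k^*(N'-N)\|^2\le\|N'-N\|\,\|A_k(N'-N)\|$, this and Lemma~\ref{L:vec} give
\[
J_k^*N'\approx J_k^*N\approx\Sigma_\ell J_j^*N .
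\]
Here $\|J_k^*N'\|^2\le\ell+1$. Lemma~\ref{L:vec} also gives $J_j^*NJ_j\approx\Pi_j$. As $N'J_k=J_kQ_\ell$, we conclude that
\[
\ell Q_\ell\approx B_kQ_\ell=(J_k^*N')(J_k^*N')^*\approx\Sigma_\ell\Pi_j\Sigma_\ell^* .
\]

It remains to replace $\Pi_j$ by $\Delta_j$. They are equal for $j=1$. For $j\ge2$, let $R'$, $R''$ and $R$ be the projections onto $\cG_{j-1}$, onto $T\cF_{j-1}$, and onto their closed span. Then $\Delta_j-\Pi_j=R-R'-R''$. The map $\Theta(a,b)=a+b$ on the external direct sum of the two spaces satisfies $\|\Theta^*\Theta-I\|\le\rho_{j-1}$ and $\Theta\Theta^*=R'+R''$. Hence $\|\Delta_j-\Pi_j\|\le\rho_{j-1}\le\varepsilon$.

\smallskip
(c) Now $\theta_j=1$ for all $j>m$, and Lemma~\ref{L:add} becomes the identity
\[
A_k=A_m+P_{m+1}+\dots+P_k .
\]
So $A_k$ equals $\ell$ on $\cN_{k-\ell+1}$ for $1\le\ell\le d$, and it equals $A_m+dI$ on $\cK_m$. The latter operator is unitarily equivalent to $B_m^++dI$, and has no eigenvalue $\le d$. Therefore $\ker(B_k-\ell I)=J_k^*\cN_{k-\ell+1}$, which is $\Sigma_\ell\cI_{k-\ell+1}$ by Lemma~\ref{L:vec} with $\delta=0$.
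\end{proof}

Since (H$_m$) implies (H$_r$) for $r\ge m$, part (a) has the following consequence.

\begin{corollary}
Assume {\rm(H$_m$)} and let $m\le r<k$. Every point of $\spec B_k$ in $[0,k-r]$ is within $\sum_{j>r}(\theta_j-1)$ of an integer. This bound does not depend on $k$, and it tends to zero as $r\to\infty$ if $\sum_j j\rho_j<\infty$.
\end{corollary}

\subsection*{Comparison with the reversible Markov case}

For $m=1$, the inclusion $\Sigma_\ell\cI_{k-\ell+1}\subset\ker(B_k-\ell I)$ is \cite[Theorem 3.5]{A2}. For a reversible chain, $B_1=(I+K)(I-K)^{-1}$. The last assertion of (c) then gives the values $k-1+(1+\lambda)/(1-\lambda)$, $\lambda\in\spec K$, and the decomposition of \cite[Theorems 3.7 and 3.11]{A2}. Part (c) shows that neither reversibility nor invertibility of $I-K^2$ is needed for a complete decomposition.

\section{Necessity of the Markov Property}

In this section we replace (H$_m$) by two conditions.
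\begin{enumerate}
\item[(P)] There is a probability measure $\nu$, not a point mass, such that for every $n$ the law of $(X_1,\dots,X_n)$ is equivalent to $\nu^{\otimes n}$.
\item[(U)] For every $k$, the limit \eqref{E:var} exists uniformly on the unit ball of $\cH_k$.
\end{enumerate}
Condition (U) follows from (H$_0$); see Appendix~\ref{A:cond}.

\begin{theorem}\label{T:converse}
Assume {\rm(P)} and {\rm(U)}, and let $m\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is Markov of order $m$.
\item[(ii)] For all $k>m$ and $\phi\in\cI_k$, we have $B_k\phi=\phi$ and $B_{k+1}\Sigma_2\phi=2\Sigma_2\phi$.
\end{enumerate}
If $\nu$ has no atoms, they are also equivalent to each of the following.
\begin{enumerate}
\item[(iii)] For all $k>m$ and $\phi\in\cI_k$, we have $\sigma^2(\phi)=\|\phi\|^2$.
\item[(iv)] For all $k>m$, the operator $B_k$ has no spectrum in $(0,1)$.
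\end{enumerate}
\end{theorem}

We derive this from more precise statements about a single window size. In Subsections \ref{S:inc} and \ref{S:ess} we assume (P) and (U), take $\nu$ without atoms, and fix $k\ge2$.

\subsection{The variance of incremental statistics}\label{S:inc}

Choose an orthonormal sequence $\chi_n$ in $L^2(\nu)$ with values $\pm1$. For a finite set $D\subset\mathbb Z$, put $\chi_n^D=\prod_{t\in D}\chi_n(X_t)$. Multiplying by these signs will let us isolate single terms of the covariance series.

\begin{lemma}\label{L:osc}
Let $D,D'$ be finite with $D\not\subset D'$, and let $F\in L^p$, where $p$ is $1$ or $2$. Then $\E_{D'}(\chi_n^DF)\to0$ in $L^p$.
\end{lemma}

\begin{proof}
Pick $t\in D\setminus D'$. By enlarging $D'$ to contain $D\setminus\{t\}$, we reduce to $D=\{t\}$. By conditioning and approximation, we may take $F$ to be a bounded function of the coordinates in $D'\cup\{t\}$. The conditional law of $X_t$ given the coordinates in $D'$ has a $\nu$-density, and $\int\chi_ng\,d\nu\to0$ for every $g\in L^1(\nu)$. Bounded convergence finishes the proof.
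\end{proof}

\begin{proposition}\label{P:lower}
As $\phi$ ranges over the unit sphere of $\cI_k$,
\[
\inf\sigma^2(\phi)\le1-\rho_k,\qquad \sup\sigma^2(\phi)\ge1+\rho_k .
\]
\end{proposition}

\begin{proof}
Take unit vectors $a\in\cG_k$ and $b\in\cF_k$, and put
\[
a_n=\chi_n^{\{2,k\}}a\in\cG_k,\qquad b_n=\chi_n^{\{1,k-1\}}b\in\cF_k,\qquad h_n=a_n\pm b_n .
\]
(For $k=2$ the two sets are singletons.) By Lemma~\ref{L:osc}, $\langle a_n,T^ra_n\rangle$ and $\langle b_n,T^rb_n\rangle$ tend to zero for $r\ne0$, and so does $\langle a_n,T^rb_n\rangle$ for $r\ne1$. Also $\langle a_n,Tb_n\rangle=\langle a,Tb\rangle$. Using (U) to exchange limits, we get
\[
\|h_n\|^2\to2,\qquad \sigma^2(h_n)\to2\pm2\langle a,Tb\rangle .
\]
It therefore suffices to prove that $h_n-\Pi_kh_n\to0$. Equivalently, we need $\langle h_n,w\rangle\to0$ uniformly over the functions
\[
w=u(X_1,\dots,X_{k-1})+v(X_2,\dots,X_k),\qquad \|w\|\le1 .
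\]

By moving a function of the middle coordinates from $u$ to $v$, we may assume that $0$ is a $\nu$-median of $u$ in its first argument. Under $\nu^{\otimes k}$, the functions $u$ and $v$ are independent given the middle coordinates. Hence
\[
\nu^{\otimes k}(|v|>\kappa)\le2\nu^{\otimes k}(|w|>\kappa),\qquad\kappa>0 .
\]
Equivalent probability measures have the same families that are bounded in probability. So the event $\Omega_\kappa=\{\max(|u|,|v|)>\kappa\}$ has probability tending to zero as $\kappa\to\infty$, uniformly in $w$.

Let $\tau(x)=\max(-\kappa,\min(x,\kappa))$. Then $|\tau(u)+\tau(v)|\le|w|$ everywhere, and $\tau(u)+\tau(v)=w$ outside $\Omega_\kappa$. Consequently
\[
|\langle h_n,w\rangle|\le\kappa\|\E_{[1,k-1]}h_n\|+\kappa\|\E_{[2,k]}h_n\|
+2\bigl\|(|a|+|b|)1_{\Omega_\kappa}\bigr\| .
\]
The first two terms tend to zero by Lemma~\ref{L:osc}, and the third is uniformly small for large $\kappa$.
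\end{proof}

\subsection{The essential spectrum}\label{S:ess}

Let $L_k^2$ be $\cH_k$ together with the constants, on which we set $B_k=0$. On $L_k^2$ define $\Gamma_r=\E_{[1,k]}T^r$ for $r\in\mathbb Z$. Condition (U) says that
\begin{equation}\label{E:fejer}
B_k=\lim_{n\to\infty}\sum_{|r|<n}\Bigl(1-\frac{|r|}n\Bigr)(\Gamma_r-\E_\emptyset)
\quad\text{in operator norm.}
\end{equation}
The \emph{width} of a product $\Gamma_{r_1}\cdots\Gamma_{r_p}$ is the diameter of $\{0,r_1,r_1+r_2,\dots,r_1+\dots+r_p\}$. We shall use the condition
\begin{enumerate}
\item[(K)] Every such product of width at least $k$ is compact.
\end{enumerate}
It holds for nondegenerate Gaussian sequences, and whenever each density in (P) is bounded above and away from zero; see Appendix~\ref{A:cond}. Finally, define on $L^2$
\[
M_{k,\ell}=\E_{[1,k]}+\E_{[2,k+1]}+\dots+\E_{[\ell,k+\ell-1]} .
\]
Thus $M_{k,k}$ is the sum over all windows that contain a given observation.

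\begin{theorem}\label{T:ess}
We have $\spec M_{k,1}\subset\dots\subset\spec M_{k,k}\subset\ess B_k$. If {\rm(K)} holds, then
\[
\ess B_k=\spec M_{k,k}.
\]
\end{theorem}

\begin{proof}
Let $\ell<k$, and let $U_n$ be multiplication by $\chi_n(X_\ell)$, a self-adjoint unitary operator. By Lemma~\ref{L:osc}, $U_nM_{k,\ell+1}U_n\to M_{k,\ell}$ strongly. Hence $\spec M_{k,\ell}\subset\spec M_{k,\ell+1}$. All these sets contain $0$. So does $\ess B_k$, because $(T-I)\cH_1\subset\ker B_k$ has infinite dimension.

Define $\Theta:(L_k^2)^\ell\to L^2$ by $\Theta F=\sum_iT^{i-1}F_i$. Then $\Theta\Theta^*=M_{k,\ell}$, while $\Theta^*\Theta$ is the operator matrix $G_\ell=(\Gamma_{j-i})_{i,j=1}^\ell$. So $G_\ell$ and $M_{k,\ell}$ have the same nonzero spectrum.

For $F\in(L_k^2)^k$, put $V_nF=\sum_{i=1}^k\chi_n(X_{k+1-i})F_i$. By Lemma~\ref{L:osc}, $V_nF\to0$ weakly and $\|V_nF\|\to\|F\|$. If $i=j-r$ lies in $[1,k]$, then
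\[
\Gamma_r\bigl(\chi_n(X_{k+1-j})F_j\bigr)=\chi_n(X_{k+1-i})\,\Gamma_{j-i}F_j .
\]
For all other $r$ the left side tends to zero in norm. With \eqref{E:fejer}, this yields $\|B_kV_nF-V_nG_kF\|\to0$. Hence, for real $\lambda$ and $\|F\|=1$, Weyl's criterion gives
\[
\operatorname{dist}(\lambda,\ess B_k)\le\lim_n\|(B_k-\lambda)V_nF\|=\|(G_k-\lambda)F\| .
\]
It follows that $\spec G_k\subset\ess B_k$.

Now assume (K), and write $s(G)$ for the sum of all entries of an operator matrix $G$. By \eqref{E:fejer}, $B_k-\sum_{|r|<k}\Gamma_r$ is compact. So $B_k^p$ differs by a compact operator from the sum of all products $\Gamma_{r_1}\cdots\Gamma_{r_p}$ of width less than $k$. A product of width $w$ occurs exactly $\max(\ell-w,0)$ times in $s(G_\ell^p)$. That sum therefore equals $s(G_k^p)-s(G_{k-1}^p)$. Consequently
\[
\psi(B_k)-s\bigl(\psi(G_k)\bigr)+s\bigl(\psi(G_{k-1})\bigr)
\]
is compact for all polynomials $\psi$, and hence for all continuous $\psi$. Take $\psi(x)=\operatorname{dist}(x,\spec M_{k,k})$. Both matrix terms vanish, so $\psi(B_k)$ is compact, and $\psi=0$ on $\ess B_k$.
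\end{proof}

\begin{proposition}\label{P:gap}
The operator $M_{k,k}$ has no spectrum in $(0,1)$ if and only if $\rho_k=\dots=\rho_{2k-2}=0$. Its spectrum consists of integers if and only if $\rho_2=\dots=\rho_{2k-2}=0$, that is, if and only if $X_1,\dots,X_{2k-1}$ is a first-order Markov chain.
\end{proposition}

\begin{proof}
Suppose there is no spectrum in $(0,1)$. By Theorem~\ref{T:ess}, the same holds for each $M_{k,\ell}$ with $\ell\le k$. We show by induction on $\ell=2,\dots,k$ that $\rho_{n-1}=0$, where $n=k+\ell-1$.

Blocks of length $n-1$ are Markov of order $k-1$, trivially for $\ell=2$ and by the induction hypothesis otherwise. Hence $Z=\E_{[2,n-1]}$ satisfies
\[
Z\E_{[1,k]}=\E_{[2,k]},\qquad Z\E_{[\ell,n]}=\E_{[\ell,n-1]} .
\]
So $Z$ commutes with $M_{k,\ell}$, and $(I-Z)M_{k,\ell}=R'+R''$, where $R'$ and $R''$ project onto $\cG_k$ and $T^{\ell-1}\cF_k$. The absence of spectrum in $(0,1)$ gives $(R'+R'')^2\ge R'+R''$, that is, $R'R''+R''R'\ge0$. The quadratic form of this nonnegative operator vanishes on $\ker R'$, so the operator does too. Thus $R'R''(I-R')=0$, and the two projections commute.

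A function in both ranges is measurable with respect to each of the windows $[1,k]$ and $[\ell,n]$. By (P) it depends only on $X_\ell,\dots,X_k$, and as it lies in $\cG_k$ it is zero. Therefore $\cG_k\perp T^{\ell-1}\cF_k$.

For bounded $u,v$, the functions $a=(I-Z)u(X_1)$ and $b=(I-Z)v(X_n)$ lie in these two spaces. They remain there after multiplication by bounded functions of $(X_2,\dots,X_k)$ and of $(X_\ell,\dots,X_{n-1})$, respectively. These two blocks cover $[2,n-1]$, so $Z(ab)=0$. This says that $\rho_{n-1}=0$.

Conversely, suppose that $\rho_k=\dots=\rho_{2k-2}=0$. Then
\[
R=\E_{[1,k]}+\sum_{i=2}^k\bigl(\E_{[i,i+k-1]}-\E_{[i,i+k-2]}\bigr)
\]
is a sum of mutually orthogonal projections. By induction on $i\le k$, its range contains every function of the window $[i,i+k-1]$. Since $M_{k,k}=R+TM_{k-1,k-1}T^{-1}$, the sets $\spec M_{k,k}$ and $1+\spec M_{k-1,k-1}$ agree outside $\{0,1\}$. This proves the first assertion. The second follows by induction on $k$, because $M_{1,1}$ is a projection.
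\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{T:converse}]
Under (U), statement (i) implies (H$_m$), and the other statements follow from Theorem~\ref{T:main}(c). If $\nu$ has no atoms, (iii) implies (i) by Proposition~\ref{P:lower}, and (iv) implies (i) by Theorem~\ref{T:ess} and Proposition~\ref{P:gap}.

Now assume (ii), allowing $\nu$ to have atoms. Let $k>m$ and $\phi\in\cI_k$. Since $B_{k+1}(T\phi-\phi)=0$, we have $B_{k+1}\phi=\phi+T\phi$. On the other hand, $\E_{[1,k]}B_{k+1}\phi=B_k\phi=\phi$. Hence $\E_{[1,k]}T\phi=0$.

Let $u$ be bounded, let $g=\E_{[1,k]}u(X_0)$, and take a set $C$ with $0<\nu(C)<1$. As $k\ge2$,
\[
\langle1_C(X_1)g,\phi\rangle=\langle1_C(X_2)u(X_1),T\phi\rangle=0,\qquad\phi\in\cI_k .
\]
So $1_C(X_1)g$ is an almost sure limit of sums of a function of $X_1,\dots,X_{k-1}$ and a function of $X_2,\dots,X_k$. By (P), its mixed difference in the first and last arguments vanishes almost everywhere. Choosing one value of the first argument in $C$ and the other outside $C$, we see that $g$ does not depend on $x_k$ when $x_1\in C$. The same holds for the complement of $C$. Thus $g=\E_{[1,k-1]}u(X_0)$ for every $u$, and $\rho_k=0$.
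\end{proof}

\section{Applications and Examples}

\subsection{Calibration of incremental tests}

Under independence, an incremental statistic is normalized by $\|\phi\|$ alone. Suppose this normalization is used for an ergodic sequence satisfying (H$_m$), with $k>m$ and $0\ne\phi\in\cI_k$. By Lemma~\ref{L:var} and Proposition~\ref{P:exist}, the test that rejects when $|S_\phi(n)|>z\|\phi\|$ has limiting size between
\[
2\Phi(-z\theta_k^{1/2})\quad\text{and}\quad2\Phi(-z\theta_k^{-1/2}),
\]
where $\Phi$ is the standard normal distribution function. Partial correlations at lags below $k$ do not enter these bounds. When Proposition~\ref{P:lower} applies, the worst relative error in the variance lies between $\rho_k$ and $\theta_k-1$.

\subsection{Gaussian and finite-valued sequences}

Consider a nondegenerate Gaussian sequence with partial autocorrelations $\alpha_j$. Given the intermediate observations, $(X_1,X_{j+1})$ is bivariate normal with correlation $\alpha_j$. By Mehler's formula \cite{Janson}, its nonlinear canonical correlations are $|\alpha_j|^p$, $p\ge1$. Thus $\rho_j=|\alpha_j|$, and all our results apply when $\sum|\alpha_j|<\infty$. This includes every causal invertible Gaussian ARMA model. For $k=2$, Theorem~\ref{T:ess} gives
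\[
\ess B_2=\{0,1,2\}\cup\{1\pm\alpha_2^p:p\ge1\}.
\]

On a finite alphabet with all words of positive probability, every $\rho_j<1$, and the Cauchy--Schwarz inequality gives
\[
\rho_j\le\max_x\left|\frac{\mathbb P(x_{j+1}\mid x_1,\dots,x_j)}{\mathbb P(x_{j+1}\mid x_2,\dots,x_j)}-1\right| .
\]
So (H$_0$) holds whenever these maxima are summable.

\subsection{The endpoints of the bands can be attained}

Let the odd and even terms of the sequence form independent symmetric Markov chains on $\{-1,1\}$, each with one-step correlation $\lambda\in(-1,1)$. Then $\rho_2=|\lambda|$, and all other $\rho_j$ vanish. The functions $X_1-X_2$, $X_1X_2$ and $X_1+X_2$ are eigenfunctions of $B_2$, with eigenvalues
\[
0,\qquad \frac{1+\lambda}{1-\lambda},\qquad 2\,\frac{1+\lambda}{1-\lambda}.
\]
The last two are the right endpoints of $\Lambda_1$ and $\Lambda_2$ when $\lambda>0$, and the left endpoints when $\lambda<0$.

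For $\lambda=1/3$, Theorem~\ref{T:main}(c) shows that every $B_k$ with $k\ge2$ has integer spectrum, although the chain is not of first order. The assumption that $\nu$ has no atoms therefore cannot be dropped from Theorem~\ref{T:converse}(iv).

\subsection{The spectrum $0,1,\dots,k$ does not imply independence}

Let $\zeta=(1+2i)/5$, and consider the stationary random walk on $\mathbb R/\mathbb Z$ whose steps have the positive density $1+2\operatorname{Re}(\bar\zeta e^{2\pi ix})$. The characters diagonalize $B_1$. The eigenvalue at frequencies $\pm1$ is $(1-|\zeta|^2)/|1-\zeta|^2=1$, and at the other nonzero frequencies it is clearly $1$. So $B_1=I$, and Theorem~\ref{T:main}(c) gives $\spec B_k=\{0,1,\dots,k\}$ for all $k\ge2$. In particular, conditions (iii) and (iv) of Theorem~\ref{T:converse} with $m=0$ do not characterize independence.

\section{Concluding Remarks}

The decomposition of \cite{A1} holds approximately whenever the maximal partial correlations are summable and less than one. Under (P) and (U), its exact form at all large window sizes is equivalent to the Markov property of some finite order.

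We leave two questions open. On a finite alphabet, our converse uses the eigenvalues one and two, and we do not know whether the identity $B_k\phi=\phi$ on $\cI_k$, for all $k>m$, is enough. The second question concerns long memory. There $B_k$ may fail to be bounded, and it would be useful to know whether the incremental statistics still have asymptotic variance close to their squared norm.

\appendix
\section{Verification of conditions (U) and (K)}\label{A:cond}

\subsection*{Uniform convergence}
Assume (H$_0$). We first show by induction that $T-I$ is bounded below on each $\cH_i$. Write $h=h'+u$ with $h'\in\cH_{i-1}$ and $u\in\cF_i$. Then
\[
\|(T-I)h\|\ge\|(I-\E_{[1,i]})Tu\|\ge(1-\rho_i^2)^{1/2}\|u\| .
\]
So $\|(T-I)h\|$ controls $\|u\|$, hence $\|(T-I)h'\|$, and hence $\|h'\|$.

Let $f\in\cH_k$ and $j\ge k$. By Lemma~\ref{L:add}, there is $u\in\cF_j$ with $Ju=Jf$, and $\|u\|\le\theta_j^{1/2}\sigma(f)$. By Proposition~\ref{P:exist} and the preceding paragraph, $f-u=(T-I)h$ with $\|h\|\le\kappa_j\|f\|$, where $\kappa_j$ does not depend on $f$. Lemma~\ref{L:var} now gives
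\[
\bigl|\,\|S_f(n)\|-\sigma(f)\bigr|\le(\theta_j-1)\sigma(f)+2\kappa_jn^{-1/2}\|f\| .
\]
Letting $n\to\infty$ and then $j\to\infty$ proves (U).

\subsection*{Compactness}
Suppose each density in (P) is bounded above and away from zero. Then $|\Gamma_rF|$ is at most a constant times $\Gamma_r^0|F|$, where $\Gamma_r^0$ is the same operator for an i.i.d.\ sequence with law $\nu$. The operator $\Gamma_r^0$ shifts the arguments and integrates out those that leave the window. In a product of width at least $k$, every argument leaves at some step. The product therefore maps $L_k^2$ boundedly into $L^\infty$, and so it is Hilbert--Schmidt.

Suppose instead that the sequence is nondegenerate Gaussian. We may take it centered. Let $V$ be the linear span of $X_1,\dots,X_k$. On the $p$th Wiener chaos over $V$, the operator $\Gamma_r$ acts as the $p$th symmetric tensor power of its restriction to $V$ \cite[Chapter 4]{Janson}. Each chaos has finite dimension, so it suffices to show that a product of width at least $k$ has norm less than one on $V$. Otherwise some nonzero $v\in V$ keeps its norm under every factor, and then all the translates of $v$ met along the way lie in $V$. Two of them differ by a shift of at least $k$, which contradicts the linear independence of the $X_t$.

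\end{document}
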